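\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Hidden Convexity of Fair PCA with Many Groups:\\ A Sharp Threshold for Arbitrary Data under Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
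\maketitle

\begin{abstract}
Fair Principal Component Analysis (FPCA) seeks an $r$-dimensional subspace of $\RR^n$ that minimizes the largest reconstruction loss among $k$ groups. For two groups, a hidden convexity reduces the model to eigenvalue optimization. For more groups the reduction can fail, and the model is NP-hard in general. In this paper, we show that a small amount of noise restores the hidden convexity. Take $k$ arbitrary covariance matrices of norm at most one, and add to each an independent Gaussian matrix of norm about $\sigma$. If $r\le n/2$ exceeds $k^{3/2}\sqrt n/\sigma^3$ by a polylogarithmic factor, then with high probability the eigenvalue optimization has an eigengap at its solution and yields the unique global solution of the FPCA. No spectral assumption is made on the data. The threshold is sharp in $k$, $n$ and $\sigma$ simultaneously, up to the logarithmic factor. Above it, a basis with exactly $r$ columns and a certificate of $\varepsilon$-optimality can be computed by $O(k\log(n/\varepsilon))$ calls to the standard PCA.
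\end{abstract}

\section{Introduction}

\paragraph{Fairness in dimensionality reduction.}
The standard PCA minimizes an average error, so it may represent one subpopulation much worse than another. The Fair PCA (FPCA) model of \citet{Samadi} minimizes the worst reconstruction loss over the groups instead. For two groups, \citet{Tanti} prove that its semidefinite relaxation is exact. \citet{Shen} explain this by the convexity of a joint numerical range, and solve the model by eigenvalue optimization at nearly the cost of the standard PCA. They leave open how to extend their method to four or more groups.

\paragraph{Fair PCA with many groups.}
Existing results are of two kinds: (a) guarantees for the worst case, and (b) guarantees under an eigengap assumption.

For the worst case, \citet{Tanti} show that the model is NP-hard when the number $k$ of groups is part of the input, and that for real data the relaxation can be inexact already for $k=3$. They match the optimal value with $O(\sqrt k)$ extra dimensions, and give an exact algorithm that is polynomial when both $k$ and the target dimension $r$ are fixed. \citet{Song} obtain hardness and approximation results for a variant of the model.

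The second kind rests on the optimality conditions for sums of eigenvalues \citep{OW}. The relaxation is exact if the optimally weighted covariance matrix has a gap after its $r$-th eigenvalue. This gap is the basic assumption in the statistical theory of \citet{Xu}. It does not follow from genericity, because optimizing a sum of eigenvalues tends to make them coalesce \citep{Pataki}. Experiments are nevertheless encouraging; for example, \citet{Matakos} report consistently small duality gaps with more than two groups.

Exactness of semidefinite relaxations has been proved for quadratic programs with purely random quadratic forms \citep{BY,WK}. Fairness, however, concerns groups with systematic and possibly adversarial differences. We therefore use smoothed analysis \citep{ST}, in which the data are arbitrary and only a small perturbation is random.

\paragraph{Contributions.}
We consider $k$ arbitrary $n\times n$ covariance matrices of norm at most one, perturbed by Gaussian noise of norm about $\sigma\le1$. By a symmetry of the model, it suffices to treat $r\le n/2$. Our results are governed by the threshold
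\begin{equation}\label{eq:rstar}
r_*=\frac{k^{3/2}\sqrt n}{\sigma^3}.
\end{equation}
\begin{itemize}
\item We prove that the eigengap exists, and hence that the relaxation is exact, with probability at least $1-C(\log n)^{12}\sqrt{r_*/r}$ (Theorem~\ref{thm:main}). For fixed $k$ and $\sigma$, this covers each $r\ge\sqrt n(\log n)^{25}$. For fixed $\sigma$ and $r$ proportional to $n$, it allows $n^{1/3-o(1)}$ groups.
\item We prove that the threshold is sharp. If $r\le cr_*$, $\sigma\le c$ and $3\le k\le c\sqrt n$, there are data for which the relaxation is inexact with probability at least $0.9$ (Theorem~\ref{thm:lower}).
\item We show that above the threshold, the $k$-group version of the algorithm of \citet{Shen} solves the FPCA globally, without extra dimensions, by $O(k\log(n/\varepsilon))$ eigendecompositions (Theorem~\ref{thm:alg}).
\end{itemize}
The main tool is a bound on the sensitivity of an eigenspace of a noisy matrix that requires no gap (Theorem~\ref{thm:kappa}). One of its ingredients, Lemma~\ref{lem:flow}, is a form of eigenstate thermalization. \citet{CEH26} establish thermalization for arbitrarily deformed Wigner matrices. We need a Gaussian version with an absolute constant and a condition on the observed spectrum, and we prove it in full. The proof uses the characteristic flow for products of resolvents \citep{CEH23}, with random characteristics as in \citet{SW}.

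\paragraph{Organization.}
Section~\ref{sec:model} describes the model and its relaxation. Section~\ref{sec:sens} bounds the sensitivity of eigenspaces. Section~\ref{sec:hidden} proves both sides of the threshold. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:end} concludes.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ and $\norm\cdot_F$ for the spectral and Frobenius norms, and $\ip XY=\Tr(X^TY)$. For a symmetric matrix $H$, $\lambda_j(H)$ is the $j$-th \emph{largest} eigenvalue,
\[
S_r(H)=\lambda_1(H)+\dots+\lambda_r(H),\qquad \gap(H)=\lambda_r(H)-\lambda_{r+1}(H),
\]
and $P_r(H)$ is the projection onto $r$ leading eigenvectors. The probability simplex in $\RR^k$ is $\Delta$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\ell=\log n$. In Section~\ref{sec:sens} and Lemma~\ref{lem:curv}, $n$ exceeds an absolute constant.

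\section{Fair PCA and convexity issue}\label{sec:model}

\paragraph{Fair PCA model.}
Let $\Sigma_1,\dots,\Sigma_k$ be the covariance matrices of the groups. The reconstruction loss of group $i$ under a projection $P=UU^T$, where $U\in\RR^{n\times r}$ and $U^TU=I_r$, is $\loss_i(P)=S_r(\Sigma_i)-\ip{\Sigma_i}P$. The FPCA model is
\begin{equation}\label{eq:fpca}
\OPT=\min_{P}\ \max_{1\le i\le k}\ \loss_i(P).
\end{equation}
The losses do not change if a multiple of $I$ is added to $\Sigma_i$, so we allow arbitrary symmetric matrices. They are also invariant under $(\Sigma_i,P,r)\mapsto(-\Sigma_i,I-P,n-r)$, so we may take $r\le n/2$.

\paragraph{Convexity issue.}
For $t\in\RR^k$ put $\Sigma(t)=\sum_it_i\Sigma_i$. By Ky Fan's principle,
\begin{equation}\label{eq:phi}
\phi(t):=\min_P\sum_it_i\loss_i(P)=\sum_it_iS_r(\Sigma_i)-S_r(\Sigma(t)).
\end{equation}
This function is concave, and $\phi_*:=\max_\Delta\phi\le\OPT$. By the minimax theorem, $\phi_*$ is the value of the relaxation of \eqref{eq:fpca} to $\{0\preceq P\preceq I,\ \Tr P=r\}$. Equivalently, the relaxation replaces the joint numerical range of the losses by its convex hull. \emph{Hidden convexity} means that $\OPT=\phi_*$. The following criterion is known; see \citet[Thm.~1]{Xu}.

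\begin{lemma}\label{lem:crit}
If $t_*$ maximizes $\phi$ on $\Delta$ and $\gap(\Sigma(t_*))>0$, then $\OPT=\phi_*$, and $P_*=P_r(\Sigma(t_*))$ is the unique solution of \eqref{eq:fpca} and of its relaxation.
\end{lemma}
\begin{proof}
The gradient of $\phi$ at $t_*$ exists and equals $(\loss_i(P_*))_i$, so optimality gives $\loss_i(P_*)\le\phi_*$ for all $i$. Any relaxed $P$ with this property maximizes $\ip{\Sigma(t_*)}P$, and the gap forces $P=P_*$.
\end{proof}

We will use two bounds on the curvature of $S_r$.

\begin{lemma}\label{lem:kyfan}
Let $H\neq0$ and $B$ be symmetric, and let $P$ be a projection of rank $r$.
\begin{enumerate}
\item[(a)] $S_r(H)\ge\ip HP+\norm{(I-P)HP}_F^2/(2\norm H)$.
\item[(b)] If $P=P_r(H)$ and $\gap(H)>0$, then $S_r(H+B)\le\ip{H+B}P+\norm B_F^2/(2\gap(H))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $Y=(I-P)HP$, $K=Y-Y^T$ and $f(s)=\ip H{e^{sK}Pe^{-sK}}\le S_r(H)$. Since $[K,P]=Y+Y^T$ and $[K,[K,P]]=2(YY^T-Y^TY)$, we have $f'(0)=2\norm Y_F^2$ and $|f''|\le4\norm H\norm Y_F^2$. Take $s=1/(2\norm H)$.

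(b) Let $\mu$ be the midpoint of $\lambda_r(H)$ and $\lambda_{r+1}(H)$. In an eigenbasis of $H$, any projection $P'$ of rank $r$ satisfies
\begin{equation}\label{eq:leak}
S_r(H)-\ip H{P'}=\sum_j|\lambda_j(H)-\mu|\,|P_{jj}-P'_{jj}|\ \ge\ \tfrac12\gap(H)\norm{P-P'}_F^2.
\end{equation}
Combine this with $\ip B{P'-P}\le\norm B_F\norm{P-P'}_F$ and maximize over $P'$.
\end{proof}

\paragraph{Smoothed data.}
A GOE matrix is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2$ on the diagonal and $1$ elsewhere.

\begin{definition}\label{def:smooth}
A \emph{smoothed instance} with noise level $\sigma\in(0,1]$ is given by
\[
\Sigma_i=A_i+\tau W_i,\qquad\tau=\sigma/\sqrt n,\qquad i=1,\dots,k,
\]
where the $A_i$ are deterministic symmetric matrices with $\norm{A_i}\le1$, and the $W_i$ are independent GOE matrices.
\end{definition}
Gaussian perturbations of covariance matrices also arise in differentially private PCA \citep{Dwork}. We use three standard facts; see \citet{DS} for the first two and \citet{Pisier} for the third.
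\begin{itemize}
\item[(G1)] A GOE matrix satisfies $\PP(\norm W\ge2\sqrt n+u)\le2e^{-u^2/4}$ for $u\ge0$.
\item[(G2)] The least singular value of a $d\times m$ standard Gaussian matrix, $d\ge m$, is at least $\sqrt d-\sqrt m-u$ with probability at least $1-e^{-u^2/2}$.
\item[(G3)] A smooth integrable vector-valued function $Y$ of a standard Gaussian vector, with Jacobian $DY$, satisfies $\EE|Y-\EE Y|^q\le C\,\EE\norm{DY}_F^q$ for $q=1,2$.
\end{itemize}
The proof of (G3) integrates $DY$ along the arc $Z\cos s+Z'\sin s$ between two independent samples. This arc almost surely avoids any semialgebraic set of codimension two, such as the set of symmetric matrices with a repeated eigenvalue. Hence $Y$ need only be smooth outside such a set.

\section{Sensitivity of eigenspaces under noise}\label{sec:sens}

In this section, we show that an eigengap of a noisy matrix typically survives a given perturbation whose spectral norm is slightly below the size of one noise entry, however small the gap is.

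\subsection{A condition number}

\begin{definition}
Let $M$ be symmetric with eigenvalues $\lambda_1>\dots>\lambda_n$, and fix $1\le r<n$. Put $g=\gap(M)$, $\mu=(\lambda_r+\lambda_{r+1})/2$ and $d_j=|\lambda_j-\mu|$. For a symmetric $B$ with entries $B_{ij}$ in the eigenbasis of $M$, define the seminorm
\[
\kappa_M(B)=\Big(\sum_{i\ne j}\frac{B_{ij}^2}{d_id_j}\Big)^{1/2}+\max_j\frac{|B_{jj}-B_{rr}|}{d_j}.
\]
\end{definition}

\begin{lemma}\label{lem:det}
(a) If $\kappa_M(B)\le1/2$, then $\gap(M+B)\ge g/2$.
(b) The derivative $\mathcal D$ of $P_r$ at $M$ is self-adjoint and satisfies $\mathcal D[M]=0$ and $\norm{\mathcal D[B]}_F\le\kappa_M(B)$.
\end{lemma}
\begin{proof}
Let $D=\operatorname{diag}(d_j)$. Then $\norm{D^{-1/2}(B-B_{rr}I)D^{-1/2}}\le\kappa_M(B)$. In case (a) this gives $M-D/2\preceq M+B-B_{rr}I\preceq M+D/2$, and the claim follows from the monotonicity of eigenvalues. For (b), $\mathcal D$ divides the entries $B_{ij}=B_{ji}$ with $i\le r<j$ by $\lambda_i-\lambda_j\ge2\sqrt{d_id_j}$, and sets the others to zero.
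\end{proof}

For the rest of the section, $M=A+W$, where $W$ is a GOE matrix and $A$ is deterministic with $\norm A\le n$. Put $L=\ell^2$. For $\eta=\im z>0$ let
\[
G(z)=(M-zI)^{-1},\qquad N(z)=\eta\im\Tr G(z)=\sum_j\frac{\eta^2}{|\lambda_j-z|^2}.
\]
Thus $N(z)$ is a smooth count of the eigenvalues within distance $\eta$ of $\re z$.

\subsection{A bound for two resolvents}

\begin{lemma}\label{lem:flow}
Let $B$ be deterministic and symmetric with $\norm B\le1$. With probability at least $1-n^{-20}$, the following holds. For all $z_1,z_2$ with $|z_j|\le n^2$, $\im z_j\ge n^{-20}$ and $N(z_j)\ge3L$, there is $\beta\in\RR$ such that
\begin{equation}\label{eq:two}
\Tr\big[\im G(z_1)\,(B-\beta I)\,\im G(z_2)\,(B-\beta I)\big]\le C.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: characteristics.}
Let $W_s$, $0\le s\le1$, be a symmetric matrix Brownian motion with $W_1=W$. Its It\^o rule is $dW\,Y\,dW=(\Tr(Y)I+Y^T)\,ds$. A \emph{characteristic} is a solution of
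\[
\dot z=-\Tr G,\qquad G=(A+W_s-z(s)I)^{-1},\qquad |z(0)|\le n^{22},\quad\im z(0)\ge n^{-20},
\]
stopped if $\eta=\im z$ reaches $\eta_{\min}=n^{-20}/2$. For deterministic $z(0)$, It\^o's formula gives
\begin{equation}\label{eq:dG}
dG=-G\,dW\,G+G^3\,ds,
\end{equation}
and the complex conjugate $\bar G$ satisfies the same equation. Put $\gamma=\im\Tr G$, $N=\eta\gamma$ and $p=\norm G_F^2=N/\eta^2$. Then $\dot\eta=-\gamma=-p\eta$, so $\int p\,ds\le C\ell$. By the \emph{variance rate} of a process we mean the derivative of its quadratic variation. For $\int\Tr(Y\,dW)$ it is at most $2\norm Y_F^2$.

Every eigenvalue $\xi$ of $G$ satisfies $|\xi|\le1/\eta$ and $|\im\xi^3|\le3\eta^{-2}\im\xi$. Hence
\begin{equation}\label{eq:gamma}
\gamma\text{ has drift of modulus at most }3\gamma/\eta^2\text{ and variance rate at most }2N/\eta^4=2\gamma^2/(N\eta^2).
\end{equation}
It follows that $N$ has drift at most $(3-N)p$ and variance rate at most $2p$. So $e^N$ has drift at most $e^N(4-N)p\le e^3p$, and $e^N+e^3\log(\eta/\eta_{\min})$ is a nonnegative supermartingale. Start it at the first time that $N\le L$. The maximal inequality shows that, except with probability $(e^L+C\ell)e^{-2L}$,
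\begin{equation}\label{eq:noreturn}
\text{if $N\ge2L$ at time $1$, then $N>L$ at all earlier times.}
\end{equation}

\emph{Step 2: a Lyapunov function.}
Take two characteristics with deterministic starting points, marked by subscripts $1,2$. Stop both as soon as one stops or $\min(N_1,N_2)\le L$. Put
\[
v=\eta_1^{-2}+\eta_2^{-2},\qquad w=\sqrt{N_1}\,\eta_1^{-2}+\sqrt{N_2}\,\eta_2^{-2}.
\]
Before stopping, $w\le(p_1+p_2)/\ell$ and $v\le w/\ell$, so
\begin{equation}\label{eq:vw}
\textstyle\int w\,ds\le C,\qquad\int v\,ds\le C/\ell.
\end{equation}
Let $X=B-\beta I$, where $\beta\in[-1,1]$ is chosen so that $\Tr(G_1\bar G_1X)=0$ at time $0$. Write $G=G_1$. For each $H\in\{G_2,\bar G_2\}$ define
\[
Q=\Tr(\im G_1\,X\im G_2\,X),\quad
\psi_H=\Tr(GHX),\quad
D_H=\tfrac12\norm{\bar G-H}_F^2+\frac1{\eta_1\eta_2},\quad
R_H=\frac{|\psi_H|^2}{D_H}.
\]
Fix $H$, drop this subscript, and put $a=\Tr(GH)$ and $p=(p_1+p_2)/2$. The resolvents are symmetric and commute, and $\im G_j=\eta_jG_j\bar G_j$. Therefore
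\[
D=p-\re a+\frac1{\eta_1\eta_2},\qquad\norm{GXH}_F^2=\norm{HXG}_F^2=\frac Q{\eta_1\eta_2}\le QD.
\]
We now differentiate $\psi$, $D$ and $Q$ by means of \eqref{eq:dG}. First,
\[
d\psi=\Big(a\psi+\Tr\big[(G^2+GH+H^2)\,GXH\big]\Big)ds-\Tr\big[(GHXG+HXGH)\,dW\big].
\]
Since $\norm{G_j^2}_F\le\sqrt{N_j}/\eta_j^2$, the drift is $a\psi+O(w\sqrt{QD})$. The variance rate is at most $CvQD$.

Second, let $\xi_i,\zeta_i$ be the eigenvalues of $G,H$ in their common eigenbasis. The second-order It\^o term of $\frac12\norm{\bar G-H}_F^2$ is
\[
\frac12\sum_{i,j}(1+\delta_{ij})|\bar\xi_i\bar\xi_j-\zeta_i\zeta_j|^2\ \ge\ \frac{p_1^2+p_2^2}2-\re(a^2)\ \ge\ (p+\re a)(p-\re a).
\]
The term $1/(\eta_1\eta_2)$ grows at the relative rate $2p\ge p+\re a$. For the first-order terms we use $|\bar\xi_i^m-\zeta_i^m|\le Cv^{(m-1)/2}|\bar\xi_i-\zeta_i|$ with $m=2,3$. Thus $D$ has drift at least $(p+\re a-Cv)D$ and variance rate at most $CvD^2$. By It\^o's formula for the quotient, $R$ has variance rate at most $Cv(Q+R)^2$ and drift at most
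\begin{equation}\label{eq:R}
-(p-\re a)R+Cw(Q+R)\ \le\ -|\psi|^2+Cw(Q+R).
\end{equation}

Third, the terms $G_j^3\,ds$ contribute at most $3vQ$ to the drift of $Q$. After expanding the imaginary parts, the second-order term is a signed average of the two quantities
\[
\Tr(G\,dW\,GXH\,dW\,HX)/ds=\psi_H^2+\Tr\big[(HXG)^2\big]
\]
and their conjugates. So the drift of $Q$ is at most $\frac12\sum_H|\psi_H|^2+CvQ$. Its variance rate is at most $CvQ^2$, because $\norm{G_1X\im G_2\,XG_1}_F\le\norm{G_1X(\im G_2)^{1/2}}_F^2=Q/\eta_1$, and likewise with the subscripts exchanged.

By \eqref{eq:R}, the process $\Phi=1+Q+\sum_HR_H$ has drift at most $Cw\Phi$ and variance rate at most $Cv\Phi^2$. Thus $\log\Phi$ has drift at most $Cw$ and variance rate at most $Cv$. By \eqref{eq:gamma}, the same holds for $-\log\gamma_j$. Now \eqref{eq:vw} and the exponential martingale inequality give, with probability at least $1-n^{-500}$,
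\begin{equation}\label{eq:stable}
\Phi(s)\le C\Phi(0),\qquad\gamma_j(s)\ge c\gamma_j(0)\qquad\text{up to the stopping time.}
\end{equation}

\emph{Step 3: the initial value.}
Suppose that \eqref{eq:stable} holds and the pair is not stopped before time $1$. Then $\eta_j(0)\ge\int_0^1\gamma_j\,ds\ge c\gamma_j(0)$, that is, $p_j(0)\le C$. At time $0$ we have $Q\le4\sqrt{p_1p_2}$. The choice of $\beta$ gives $\psi_H=\Tr[G(H-\bar G)X]$, so $R_H\le8p_1$ by the Cauchy--Schwarz inequality. Hence $\Phi(0)\le C$ and $Q(1)\le C$.

\emph{Step 4: all end points.}
Choose an $n^{-70}$-net of the allowed starting points with at most $n^{200}$ elements. With probability at least $1-n^{-20}$, \eqref{eq:noreturn} and \eqref{eq:stable} hold for all its points and pairs. Let $z$ be as in the lemma. Solve the characteristic equation backward from $z$ at time $1$, path by path. The imaginary part increases and the speed is at most $n^{21}$, so we reach an allowed starting point. Let $z'(s)$ start from the nearest net point. The resolvent identity gives
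\[
\frac d{ds}\log|z(s)-z'(s)|=-\re\Tr(GG')\le\frac{p+p'}2=-\frac d{ds}\log\sqrt{\eta\eta'}.
\]
So $|z(s)-z'(s)|\le2n^{-28}$, and $z'$ survives to time $1$. Moreover, the corresponding eigenvalues of $\im G(z)$ and $\im G(z'(1))$ have ratios in $[0.9,1.1]$. In particular $N(z'(1))\ge2L$, so $N>L$ along $z'$ by \eqref{eq:noreturn}. Step 3 applies to the net points chosen for $z_1$ and $z_2$. The trace in \eqref{eq:two} is a bilinear form in those eigenvalues with nonnegative coefficients, so it is at most $2Q(1)\le C$.
\end{proof}

\subsection{Level repulsion}

Call the integer powers of two \emph{dyadic}. Let $\eta_*$ be the least dyadic $\eta$ such that $N(\lambda_r+\ii\eta)\ge3L$ or $\eta\ge\ell$. The function $N(\lambda_r+\ii\eta)$ increases with $\eta$, by a factor at most $4$ when $\eta$ doubles. Hence
\[
\eta_*\le2\ell,\qquad N(\lambda_r+\ii\eta_*)\le12L.
\]
The next lemma compares the gap $g$ with this local scale. For estimates related to part (a), see \citet{APSSS}.

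\begin{lemma}\label{lem:rep}
(a) $\PP(g\le x)\le Cn^4x^{7/4}$ for $x>0$.
(b) $\PP(\eta_*=\eta,\ g\le x\eta)\le CL^{10}x^2$ for every dyadic $\eta$ and $0<x\le1/4$.
\end{lemma}
\begin{proof}
The ordered eigenvalues have density proportional to
\[
g\,q(\lambda):=\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-|\lambda|^2/4}J(\lambda),\qquad
J(\lambda)=\int_{O(n)}e^{\ip A{O\operatorname{diag}(\lambda)O^T}/2}\,dO.
\]
The function $J$ is symmetric and convex, so $\partial_iJ\ge\partial_jJ$ when $\lambda_i>\lambda_j$. Fix $a\le r<b$, and let $e$ be the average of the vectors $e_i-e_j$ over $a\le i\le r<j\le b$. In the direction $e$, neither $J$ nor any factor $\lambda_i-\lambda_j$ with $a\le i<j\le b$ decreases. Differentiating the remaining factors gives
\begin{equation}\label{eq:logq}
\partial_e\log q\ \ge\ -(\lambda_a-\lambda_b)\Big(\frac12+\sum_{m\notin[a,b]}\operatorname{dist}(\lambda_m,[\lambda_b,\lambda_a])^{-2}\Big).
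\end{equation}
Let $\mathcal E\subset\{g\le y\}$ be such that $\lambda+ue$ is ordered and $q(\lambda+ue)\ge cq(\lambda)$ for all $\lambda\in\mathcal E$ and $0\le u\le u_0$. Parametrize each line parallel to $e$ by $g$, which grows at a constant rate of at least $1/(b-a)$. Let $q^*$ be the supremum of $q$ over the part of $\mathcal E$ on the line. That part has mass at most $q^*y^2$, while the line has mass at least $cq^*u_0^2/(b-a)^2$. Therefore
\begin{equation}\label{eq:line}
\PP(\mathcal E)\le C\big(y(b-a)/u_0\big)^2.
\end{equation}

(a) We may assume $x\le1$. Take $a=1$, $b=n$, $R=2nx^{-1/8}$, $\mathcal E=\{g\le x,\ \norm M\le R\}$ and $u_0=1/R$. Then \eqref{eq:logq} and \eqref{eq:line} give $\PP(\mathcal E)\le Cn^4x^{7/4}$. Also $\PP(\norm M>R)\le n^{-14}x^{7/4}\,\EE\norm W^{14}\le Cx^{7/4}$.

(b) On this event, at most $24L$ eigenvalues lie within $\eta$ of $\lambda_r$. Put $\delta=\eta/(100L)$, $\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$. Take the largest $a\le r$ with $\lambda_{a-1}-\lambda_a\ge\delta$ and the least $b>r$ with $\lambda_b-\lambda_{b+1}\ge\delta$. The spacings between $\lambda_a$ and $\lambda_b$ are below $\delta$, except for $g\le\eta/4$. The count therefore forces $b-a<24L$ and $\lambda_a-\lambda_b\le\eta/2$. The sum in \eqref{eq:logq} is at most
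\[
24L/\delta^2+8N(\lambda_r+\ii\eta)/\eta^2\le CL^3/\eta^2.
\]
A shift by $ue$ with $u\le u_0=\eta/(200L^3)$ preserves the order and at most halves each distance in that sum. As $\eta^2\le4L$, we have $\partial_e\log q\ge-CL^3/\eta$ along the shift. So \eqref{eq:line} gives probability at most $CL^8x^2$ for each pair $(a,b)$, and there are at most $CL^2$ pairs.
\end{proof}

\subsection{A bound without a gap}

Combining the two lemmas bounds the condition number for every $A$ and every $r$.

\begin{theorem}\label{thm:kappa}
Let $B_1,\dots,B_k$, $k\le n$, be deterministic symmetric matrices of norm at most one. Then
\[
\EE\max_i\kappa_M(B_i)\le C\ell^{12}.
\]
\end{theorem}
\begin{proof}
Let $\mathcal G$ be the event that $\norm M\le2n$, $\eta_*\ge n^{-20}$, and Lemma~\ref{lem:flow} holds for every $B_i$. If $\eta_*<n^{-20}$, then $N(\lambda_r+\ii\eta_*)\ge2$, so $\lambda_r$ has a neighbor within $\sqrt n\,n^{-20}$. Lemma~\ref{lem:rep}(a), which holds at every index, and (G1) thus give $\PP(\mathcal G^c)\le Cn^{-19}$. The same lemma gives $\EE g^{-3/2}\le Cn^4$. Since $\kappa_M(B_i)\le6\sqrt n/g$ always, H\"older's inequality shows that $\mathcal G^c$ contributes at most $Cn^{1/2+8/3-19/3}\le C$.

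Now work on $\mathcal G$ with $B$ one of the $B_i$. Put $\pi_\eta(j)=\eta/((\lambda_j-\lambda_r)^2+\eta^2)$. For all dyadic $\eta_*\le\eta\le\eta'\le8n$ there is $\beta$ with
\begin{equation}\label{eq:scales}
\sum_{i,j}\pi_\eta(i)\,\pi_{\eta'}(j)\,(B_{ij}-\beta\delta_{ij})^2\le C.
\end{equation}
If $N(\lambda_r+\ii\eta)\ge3L$, this is \eqref{eq:two}. Otherwise $\eta\ge\ell$, and for $\beta=0$ the sum is at most $N(\lambda_r+\ii\eta)/(\eta\eta')\le3$.

Let $\eta(j)$ be the least dyadic number that is at least $\max(\eta_*,|\lambda_j-\lambda_r|)$, and let $\Lambda=4+2\eta_*/g$. Since $2d_j\ge\max(g,|\lambda_j-\lambda_r|)$,
\[
1/d_j\le\Lambda/\eta(j)\le2\Lambda\,\pi_{\eta(j)}(j).
\]
Summing \eqref{eq:scales} over $O(\ell^2)$ pairs of scales gives $\sum_{i\ne j}B_{ij}^2/(d_id_j)\le C\Lambda^2\ell^2$. Taking $\eta=\eta'=\eta(j)$ gives $|B_{jj}-\beta|+|B_{rr}-\beta|\le C\eta(j)\le C\Lambda d_j$. So $\kappa_M(B)\le C\ell\Lambda$. Finally, Lemma~\ref{lem:rep}(b), summed over $O(\ell)$ scales, gives $\PP(\mathcal G,\ \eta_*/g\ge y)\le C\ell^{21}/y^2$ for $y\ge4$. Hence $\EE[\Lambda\mathbf 1_{\mathcal G}]\le C\ell^{11}$.
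\end{proof}

\section{Fair PCA and hidden convexity}\label{sec:hidden}

We return to a smoothed instance, and put $\theta=r_*/r$ with $r_*$ from \eqref{eq:rstar}.

\subsection{Exactness above the threshold}

The optimal weights depend on the noise, so Theorem~\ref{thm:kappa} cannot be applied to them directly. We will show that they lie close to deterministic weights, in a neighborhood on which the gap stays open. The following lemma supplies the necessary curvature.

\begin{lemma}\label{lem:curv}
Let $k\le\sqrt n$. Fix $t^0\in\Delta$ and $1\le j<n$, and let $P=P_j(\Sigma(t^0))$. With probability at least $1-e^{-cn}$,
\[
\norm{(I-P)\Sigma(h)P}_F^2\ge\tfrac12\tau^2j(n-j)|h|^2\qquad\text{for all }h\perp t^0.
\]
\end{lemma}
\begin{proof}
As $h$ runs through an orthonormal basis of $(t^0)^\perp$, the matrices $\sum_ih_iW_i$ are independent GOE matrices, independent of $\Sigma(t^0)$. Condition on $\Sigma(t^0)$. The map $h\mapsto(I-P)\Sigma(h)P$ is then a fixed $d\times(k-1)$ matrix plus $\tau$ times a standard Gaussian matrix, where $d=j(n-j)\ge n-1$. Projecting away from the range of the fixed matrix leaves a centered Gaussian matrix with at least $d-k$ rows. Apply (G2) with $u=\sqrt d/10$.
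\end{proof}

\begin{theorem}\label{thm:main}
Consider any smoothed instance and any $1\le r\le n/2$. Let $T\subset\Delta$ be a fixed nonempty closed convex set. With probability at least
\begin{equation}\label{eq:prob}
1-C(\log n)^{12}\sqrt{r_*/r},
\end{equation}
we have $\max_i\norm{\Sigma_i}\le4$, and every $t\in T$ with $\phi(t)\ge\max_T\phi-n^{-2}$ satisfies $\gap(\Sigma(t))\ge n^{-4}$.

In particular, with probability at least \eqref{eq:prob}, $\OPT=\phi_*$, and for every maximizer $t_*$ of $\phi$ on $\Delta$, the projection $P_r(\Sigma(t_*))$ is the unique solution of the FPCA \eqref{eq:fpca} and of its relaxation.
\end{theorem}

\begin{proof}
The last assertion follows from the case $T=\Delta$ and Lemma~\ref{lem:crit}. By enlarging $C$, we may assume that $n$ is large and $\theta\le1$. Then $k\le n^{1/3}$, $\sigma\ge n^{-1/6}$ and $\tau/\sqrt k\ge n^{-5/6}$. Since $\theta\ge n^{-1/2}$, events of probability $O(1/n)$ may be discarded.

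\emph{Step 1: deterministic weights.}
Let $t^0$ maximize $\EE\phi$ on $T$. Put $M=\Sigma(t^0)$, $P=P_r(M)$ and $\tau_0=\tau|t^0|\ge\tau/\sqrt k$. Then $M/\tau_0$ is a GOE matrix plus a deterministic matrix of norm at most $n$. The Gaussian matrices
\[
B_i=\Sigma_i-\frac{t_i^0}{|t^0|^2}M
\]
are uncorrelated with $M$, hence jointly independent of it. They satisfy $\Sigma(h)=\sum_ih_iB_i$ for $h\perp t^0$. Also $\EE\sum_i\norm{B_i}^2\le C(k+|t^0|^{-2})\le Ck$. Condition on the $B_i$, rescale, and apply Theorem~\ref{thm:kappa}. This gives
\begin{equation}\label{eq:K}
\EE K\le C\ell^{12}\sqrt k/\tau_0,\qquad\text{where }K=\Big(\sum_i\kappa_M(B_i)^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: concentration of the gradient.}
Put $x_i=\phi(t^0)-\loss_i(P)$, so that $x\cdot t^0=0$. Almost surely $\nabla\phi(t^0)=(\loss_i(P))_i$. By dominated convergence and the optimality of $t^0$,
\begin{equation}\label{eq:kkt}
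(\EE x)\cdot t=\nabla\EE\phi(t^0)\cdot(t^0-t)\ge0\qquad\text{for }t\in T.
\end{equation}
View $x$ as a function of $(W_1,\dots,W_k)$. By Lemma~\ref{lem:det}(b), the gradient of $\ip{\Sigma_i}P$ with respect to $W_j$ is $\tau\delta_{ij}P+\tau t_j^0\mathcal D[B_i]$. The full gradients of $S_r(\Sigma_i)$ and $\phi(t^0)$ have norm at most $2\tau\sqrt n\le2$. So the gradient of $x_i$ has norm at most $C+\tau_0\kappa_M(B_i)$. By (G3) and \eqref{eq:K},
\begin{equation}\label{eq:xi}
\EE|x-\EE x|\le C(\sqrt k+\tau_0\EE K)\le C\ell^{12}\sqrt k.
\end{equation}

\emph{Step 3: localization.}
Let $\rho=\sqrt\theta\,\tau/k$. Then $\sigma^2r\rho=\sqrt{k/\theta}$ and $\sigma^2r\rho^2=\tau/\sqrt k$. By \eqref{eq:K}, \eqref{eq:xi} and Markov's inequality, except with probability $C\ell^{12}\sqrt\theta$,
\begin{equation}\label{eq:good}
K\rho\le\tfrac12,\qquad|x-\EE x|\le\sigma^2r\rho/96.
\end{equation}
By (G1), Lemma~\ref{lem:rep}(a) and Lemma~\ref{lem:curv}, we may also assume
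\[
\max_i\norm{\Sigma_i}\le4,\qquad\gap(M)\ge\tau_0n^{-3},\qquad\norm{(I-P)\Sigma(h)P}_F^2\ge\tfrac14\sigma^2r|h|^2\quad(h\perp t^0).
\]
Consider the convex, positively homogeneous function
\[
F(t)=\phi(t^0)\sum_it_i-\phi(t)=x\cdot t+S_r(\Sigma(t))-\ip{\Sigma(t)}P,\qquad F(t^0)=0.
\]
Each $t\in T$ with $t\cdot t^0>0$ can be written uniquely as $t=(t^0+h)/s$ with $h\perp t^0$ and $s>0$. Call $t$ \emph{near} if $|h|\le\rho$. In that case $s=1+\sum_ih_i\le3/2$ and $\norm{\Sigma(t^0+h)}\le6$. If $|h|=\rho$, then Lemma~\ref{lem:kyfan}(a), \eqref{eq:kkt} and \eqref{eq:good} give
\[
sF(t)=F(t^0+h)\ge(x-\EE x)\cdot h+\frac{\sigma^2r\rho^2}{48}\ge\frac{\tau}{96\sqrt k},
\]
so $F(t)>n^{-2}$. If $t\in T$ is not near, the segment from $t^0$ to $t$ contains a point with $|h|=\rho$. Convexity then yields $\phi(t^0)-\phi(t)=F(t)>n^{-2}$.

Thus every $t$ in the statement is near. For such $t$ we have $\kappa_M(\Sigma(h))\le K\rho\le1/2$, and Lemma~\ref{lem:det}(a) gives
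\[
\gap(\Sigma(t))=\gap(M+\Sigma(h))/s\ge\gap(M)/3\ge n^{-4}.\qedhere
\]
\end{proof}

\subsection{Failure below the threshold}

The next theorem shows that below $r_*$, not only the gap but exactness itself can be lost.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $3\le k\le c_0\sqrt n$, $0<\sigma\le c_0$ and $1\le r\le\min(c_0r_*,n/2)$. Then there is a smoothed instance for which, with probability at least $0.9$,
\[
\OPT-\phi_*\ge c_0/V,\qquad\text{where }V=1+\sigma^2r/k.
\]
\end{theorem}

\begin{proof}
The constants $C,c$ below do not depend on $c_0$, which is taken small; in particular $n$ is large. Let $\alpha_i=2\pi i/k$ and $A_i=A_0+R(\alpha_i)$, where
\[
A_0=I_{r-1}\oplus0_2\oplus(-I_{n-r-1}),\qquad
R(\alpha)=0_{r-1}\oplus\begin{bmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{bmatrix}\oplus0_{n-r-1}.
\]
Let $t^0$ be uniform, $\tau_0=\tau/\sqrt k$, $\bar W=\frac1k\sum_iW_i$ and $M=\Sigma(t^0)=A_0+\tau\bar W$. We will impose five events, each failing with probability at most $0.02$. The first is $\max_i\norm{\tau W_i}\le3\sigma$.

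Let $\Pi_+,\Pi_0,\Pi_-$ be the spectral projections of $M$ for its first $r-1$, next two, and remaining eigenvalues. These eigenvalues are within $3\sigma$ of $1$, $0$ and $-1$, respectively. By the $\sin\Theta$ theorem \citep{DK}, the three projections are within $C\sigma$ of those of $A_0$ in spectral norm. Put
\[
X=\Pi_++\tfrac12\Pi_0,\qquad\phi_0=\frac1k\sum_i\loss_i(X),\qquad x_i=\loss_i(X)-\phi_0.
\]
Then $x_i=-\ip{R(\alpha_i)}X+y_i$, where $|\ip{R(\alpha_i)}X|\le C\sigma$ and
\[
y_i=S_r(\Sigma_i)-\frac1k\sum_jS_r(\Sigma_j)-\tau\ip{W_i-\bar W}X.
\]
The $A_i$ are orthogonally similar, so the $S_r(\Sigma_i)$ have equal means. Their variances are at most $C\tau^2r$ by (G3), and $W_i-\bar W$ is independent of $X$. So $\EE|y|^2\le Ck\tau^2r$. The second event is $|y|^2\le Ck\tau^2r$, with a larger $C$. It gives
\begin{equation}\label{eq:x}
|x|\le C\sigma\sqrt k,\qquad\max_i|x_i|\le C\sigma+C\sqrt{k\sigma^2r/n}.
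\end{equation}

\emph{Step 1: the relaxed value.}
The third event is that of Lemma~\ref{lem:curv} with $j=r+1$. For $t=t^0+h\in\Delta$, the inequality $S_r\ge(S_{r-1}+S_{r+1})/2$ and Lemma~\ref{lem:kyfan}(a) give
\[
\phi(t)\le\phi_0+x\cdot h-c\sigma^2r|h|^2.
\]
If $\sigma^2r\ge k$, maximize over all $h$ and use the first bound in \eqref{eq:x}. Otherwise $V\le2$, and we use $x\cdot h=x\cdot t$ and the second bound. In both cases,
\begin{equation}\label{eq:dual}
\phi_*\le\phi_0+C(\sigma+k/\sqrt n)/V.
\end{equation}

\emph{Step 2: the gap of $M$ is small.}
Placing the coordinates $r,r+1$ first, write $M=\left[\begin{smallmatrix}\tau_0W_0&\tau_0Y^T\\ \tau_0Y&M'\end{smallmatrix}\right]$. Here $W_0$ is a $2\times2$ GOE matrix, $Y$ is standard Gaussian, and both are independent of $M'$. Condition on an $M'$ whose spectrum is within $3\sigma$ of $\pm1$. By the intermediate value theorem, there is $\mu\in[-\frac12,\frac12]$ such that $G=(M'-\mu I)^{-1}$ satisfies $\mu=-\tau_0^2\Tr G$. For $u\in\RR^2$,
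\[
(M-\mu I)\begin{bmatrix}u\\-\tau_0GYu\end{bmatrix}=\begin{bmatrix}Zu\\0\end{bmatrix},\qquad Z=\tau_0W_0-\tau_0^2\big(Y^TGY-\Tr(G)I_2\big).
\]
So $M$ has two eigenvalues within $\norm Z$ of $\mu$. Since $\norm G\le4$, we have $\EE\norm Z\le C(\tau_0+\tau_0^2\sqrt n)\le C\tau_0$. The fourth event is $\norm Z\le C\tau_0$. On it, the two eigenvalues must be $\lambda_r(M)$ and $\lambda_{r+1}(M)$, so $\gap(M)\le C\tau_0$.

\emph{Step 3: every projection is worse.}
Let $h_i(\alpha)=\cos(\alpha_i-\alpha)/k$. As $k\ge3$, we have $h(\alpha)\perp t^0$, $|h(\alpha)|^2=1/(2k)$, and
\[
B(\alpha):=\Sigma(h(\alpha))=\tfrac12R(\alpha)+\tau\sum_ih_i(\alpha)W_i.
\]
The noise term has norm at most $3\sigma$ and is independent of $M$. Let the superscript ``off'' denote the part of a matrix outside the three diagonal blocks defined by $\Pi_+,\Pi_0,\Pi_-$. It has at most $4rn$ entries. Since $B(\alpha)=\cos\alpha\,B(0)+\sin\alpha\,B(\pi/2)$, Markov's inequality provides the fifth event, $\sup_\alpha\norm{B(\alpha)^\off}_F^2\le CV$.

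Let $P$ be any projection of rank $r$. Put $\zeta=\ip{\Pi_+}{I-P}+\ip{\Pi_-}P$ and $P_0=\Pi_0P\Pi_0$. The identity in \eqref{eq:leak} and $S_r(M)=\ip MX+\gap(M)/2$ give
\begin{equation}\label{eq:MP}
\ip M{P-X}\le C\tau_0-\zeta/2.
\end{equation}
From $P^2=P$ and $\Tr P=r$ we obtain
\[
\norm{P^\off}_F^2\le2\zeta,\qquad\Tr(P_0-P_0^2)\le\zeta,\qquad|\Tr P_0-1|\le\zeta.
\]
Thus $E=P_0-\frac12\Tr(P_0)\Pi_0$ satisfies $\norm E_F^2\ge\frac12-\zeta-\frac12\zeta^2$, which implies $\norm E_F\ge\frac12-2\zeta$. The matrix $E$ is traceless and supported on the range of $\Pi_0$. So for some $\alpha$ it is within $C\sigma\norm E_F$ of $-\norm E_FR(\alpha)/\sqrt2$ in Frobenius norm. As $E$ has rank at most two, $\ip{B(\alpha)}E\le-\norm E_F/2$. The remainder $P-X-E-P^\off$ has trace norm at most $2\zeta$, and $\norm{B(\alpha)}\le1$. Hence
\begin{equation}\label{eq:BP}
\ip{B(\alpha)}{P-X}\le-\tfrac14+3\zeta+C\sqrt{V\zeta}.
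\end{equation}
Average the losses with the weights $t^0+\delta h(\alpha)\in\Delta$, where $0<\delta\le1/12$. By \eqref{eq:x}, \eqref{eq:MP} and \eqref{eq:BP},
\begin{align*}
\max_i\loss_i(P)&\ge\phi_0+\delta\,x\cdot h(\alpha)-\ip{M+\delta B(\alpha)}{P-X}\\
&\ge\phi_0-C\sigma\delta-C\tau_0+\delta/4+\zeta/4-C\delta\sqrt{V\zeta}\\
&\ge\phi_0-C\sigma\delta-C\tau_0+\delta/4-C\delta^2V.
\end{align*}
Choose $\delta=c_1/V$ with an absolute constant $c_1$ so small that $C\delta^2V\le\delta/8$. Note that $\tau_0V=\tau_0+r/r_*\le\sigma+r/r_*$. Together with \eqref{eq:dual}, this yields
\[
V(\OPT-\phi_*)\ge c_1/8-C\big(\sigma+k/\sqrt n+r/r_*\big)\ge c_0
\]
when $c_0$ is small enough.
\end{proof}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the eigenvalue optimization of \citet{Shen}, with the search over an interval replaced by a search over the simplex.

\begin{algorithm}[H]
\caption{Eigenvalue optimization for $k$ groups}\label{alg}
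\begin{algorithmic}[1]
\REQUIRE matrices $\Sigma_1,\dots,\Sigma_k$; target dimension $r$; tolerance $\varepsilon\in(0,1)$.
\ENSURE an orthonormal basis $\hat U\in\RR^{n\times r}$ and weights $\hat t\in\Delta$.
\STATE Compute $S_r(\Sigma_i)$ for $i=1,\dots,k$.
\STATE By a cutting-plane method, find $\hat t\in\Delta$ with $\phi(\hat t)\ge\phi_*-\delta$, where $\delta=\varepsilon^2/(128n^5)$.
\STATE Let $\hat U$ consist of $r$ leading eigenvectors of $\Sigma(\hat t)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For a smoothed instance with $r\le n/2$, with probability at least \eqref{eq:prob}, Algorithm~\ref{alg} uses $O(k\log(n/\varepsilon))$ eigendecompositions of order $n$, and
\[
\phi(\hat t)\le\OPT\le\max_i\loss_i(\hat U\hat U^T)\le\phi(\hat t)+\varepsilon.
\]
\end{theorem}
\begin{proof}
We may assume $r_*\le r$, so $k\le n$. Work on the event of Theorem~\ref{thm:main} with $T=\Delta$. One eigendecomposition of $\Sigma(t)$ gives $\phi(t)$ and the supergradient $(\loss_i(P_r(\Sigma(t))))_i$. Since $0\le\phi\le4n$ on $\Delta$, the method of \citet{Vaidya} reaches accuracy $\delta$ after $O(k\log(kn/\delta))$ such evaluations; see \citet[Sec.~2.3]{Bubeck}.

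As $\delta\le n^{-2}$, we have $\gap(\Sigma(\hat t))\ge n^{-4}$. Apply Lemma~\ref{lem:kyfan}(b) at the point $\hat t+s(e_i-\hat t)$, $0<s\le1$, using $\norm{\Sigma_i-\Sigma(\hat t)}_F^2\le64n$. This gives
\[
\delta\ge\phi(\hat t+s(e_i-\hat t))-\phi(\hat t)\ge s\big(\loss_i(\hat U\hat U^T)-\phi(\hat t)\big)-32n^5s^2.
\]
The choice $s=\varepsilon/(64n^5)$ completes the proof.
\end{proof}

We add three remarks.
\begin{enumerate}
\item The first two inequalities in Theorem~\ref{thm:alg} hold for every input, and the third can be checked from the output. So success is certified without any assumption on the data.
\item The proof of Theorem~\ref{thm:main} is unchanged if the offset $S_r(\Sigma_i)$ in the loss is replaced by $0$ or $\Tr\Sigma_i$. It thus covers the max-min variance model \citep{Tanti} and the min-max reconstruction error model \citep{Song}.
\item The regularized model of \citet{Xu}, with group weights $q\in\Delta$ and penalty $\lambda\ge0$, corresponds to $T=(q+\lambda\Delta)/(1+\lambda)$. Theorem~\ref{thm:main} verifies its eigengap assumption, at all optimal weights, for smoothed instances above the threshold.
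\end{enumerate}

\section{Concluding remarks}\label{sec:end}

We showed that the hidden convexity of the two-group FPCA extends to many groups with arbitrary covariance matrices after a small Gaussian perturbation. The target dimension needed for this guarantee is $k^{3/2}\sqrt n/\sigma^3$, up to logarithmic factors. Above it, eigenvalue optimization solves the model globally.

The guarantees concern the perturbed instance, and the power of the logarithm has not been optimized. It remains open whether the logarithm can be removed. It is also open whether sampling noise alone has the same effect, that is, whether a version of Theorem~\ref{thm:main} holds for sample covariance matrices of arbitrary well-conditioned populations.

\end{document}
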